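# A Short Proof that Discriminative Learning can Outperform Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative learner builds a scoring function for each class from that class's examples alone, and predicts the class with the higher score. A discriminative learner may use all the examples together. Long and Servedio stated that, if one-way functions exist, some learning problem has an efficient discriminative learner but no efficient generative one. We give a short proof of this theorem. It uses pseudorandomness once, together with the fact that the first of three independent, identically distributed numbers exceeds both of the others with probability at most 1/3.

## 1 Introduction

The most likely class of an item $x$ is the class $y$ with the largest value of $\Pr[x|y]\Pr[y]$. A *generative* learner imitates this rule: it estimates a score for each class from that class's examples, and compares the scores. A *discriminative* learner is free to process the whole labeled sample at once. Goldberg [4, 5] formalized the generative restriction and asked whether it makes some learnable problems unlearnable.

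Long and Servedio [8] stated a computational separation in a variant of Goldberg's model, assuming that one-way functions exist. Their argument uses random conjunctions and disjunctions, several statistical distance estimates, four indistinguishability lemmas and a hybrid argument. It was later reported to contain an error [10]. We prove their theorem in the same model and under the same assumption, using none of their lemmas. As in [8], the labels are noiseless and the two classes may be handled by different algorithms.

In outline, a pseudorandom function labels part of the domain. One positive item holds two copies of its key, hidden by independent masks, and one negative item holds one of the masks. A discriminative learner therefore has just two keys to try. A generative learner must succeed whichever mask is supplied. But the algorithm that reads the negative examples cannot tell these masks from a third, unrelated one. We show that the classifier must then do fairly well with the unrelated mask too, which contradicts pseudorandomness.

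**Related work.** The three-part domain, and the idea of splitting a pseudorandom key between the classes, come from [8]. One gap in that paper is in its Section 5.4: the distinguisher there uses both shares of the key, while the indistinguishability statements it invokes need one share to be hidden. Our distinguisher never holds any information about the key beyond its oracle.

The closest correct result that we know is in the journal version, by Long, Servedio and Simon [9], which replaces the computational claim by an unconditional separation in sample size. As we recall its construction, two strings are placed on single heavy items, one in each class, and each bit of their XOR labels one further item. We borrow the device of heavy items. Such a source does not give the computational theorem, since polynomially many examples suffice to memorize it. We know of no earlier correct proof of the computational theorem. Our argument also gives the unconditional one (Section 6.2).

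The symmetry principle we use is standard; it underlies conformal prediction [11], for example. Sharing a secret so that limited communication between the shareholders cannot reveal it is a familiar goal in cryptography [2], though we need no result from that area.

Section 2 states the results, and Section 3 gives the construction. Sections 4 and 5 complete the proof of the main theorem. Section 6 derives two extensions.

## 2 Definitions and main result

A *source* is a distribution $P$ on $X\times\{-1,1\}$, and a *learning problem* is a set of sources. Except in Theorem 3, the domain is $X=\{0,1\}^n\times\{1,2,3\}$. The last coordinate of an item is its *type*. The *error* of a classifier $h$ is $\Pr_{(z,y)\sim P}[h(z)\neq y]$, and $\mathrm{Bayes}(P)$ is the smallest error of any classifier. We call $P$ *realizable* if $\mathrm{Bayes}(P)=0$.

### 2.1 Discriminative learning

In the Probably Approximately Bayes (PAB) model [3], the learner receives $\epsilon$, $\delta$ and $m$ independent examples from an unknown source $P$ in the problem. With probability at least $1-\delta$, it must return a classifier of error at most $\mathrm{Bayes}(P)+\epsilon$. It is *efficient* if $m$, its running time and the time to evaluate its classifier are polynomial in $n$, $1/\epsilon$ and $1/\delta$.

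### 2.2 Generative learning

The generative PAB model [8] has the same goal, but restricts how the sample is used. Let $S_+$ be the sequence of sampled items with each negative example replaced by a blank $\diamond$. Define $S_-$ by blanking the positive examples instead. Algorithms $A_+$ and $A_-$, possibly randomized, produce real-valued scoring functions $h_+=A_+(S_+)$ and $h_-=A_-(S_-)$. The classifier is $\mathrm{sgn}(h_+-h_-)$, and a tie counts as a mistake. Thus it errs on $(z,y)$ exactly when
$$y\,h_-(z)\ \ge\ y\,h_+(z). \tag{1}$$

The basic model of [8] requires $A_+=A_-$. We do not, which only strengthens the lower bound. Efficiency is defined as above and includes the time to evaluate the scores. By attaching a clock, with default score $0$, we may assume that the time bounds hold on all inputs.

### 2.3 Main result

The following contains Theorems 1 and 2 of [8].

**Theorem 1.** *Assume that one-way functions exist. Then some learning problem with realizable sources has an efficient PAB learner but no efficient generative PAB learner, even when $A_+$ and $A_-$ may differ.*

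### 2.4 Two extensions

The lower bound on the error claimed in [8] is $1/6-o(1)$. Using more masks raises it to the level of random guessing.

**Theorem 2.** *Assume that one-way functions exist. Then there is an efficiently PAB learnable problem with realizable sources on which every $\mathrm{poly}(n)$-time generative learner has worst-case expected error at least $1/2-o(1)$.*

Without cryptography, the proof of Theorem 1 gives the separation of Long, Servedio and Simon [9].

**Theorem 3.** *Over the domain $\{0,1\}^*\times\{1,2,3\}$, some problem has a PAB learner whose sample size depends only on $\epsilon$ and $\delta$, but has no such generative learner, regardless of running time.*

## 3 The construction and the main idea

**Definition 1.** A *pseudorandom function family* consists of functions $f_t:\{0,1\}^k\to\{-1,1\}$, for $k\ge1$ and $t\in\{0,1\}^k$, such that:

1. $f_t(x)$ is computable from $t$ and $x$ in polynomial time;
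2. for every probabilistic polynomial-time oracle algorithm $B$,
$$\left|\Pr_t[B^{f_t}(1^k)\text{ accepts}]-\Pr_F[B^{F}(1^k)\text{ accepts}]\right|\le k^{-\omega(1)},$$
where $t$ is uniform in $\{0,1\}^k$ and $F$ is a uniformly random function from $\{0,1\}^k$ to $\{-1,1\}$.

If one-way functions exist, then so does such a family [6, 7]. This is the only outside result that we use. Fix such a family.

### 3.1 The construction

Let $k\ge2$ be the key length, let $d$ be the number of masks, and put $n=dk$. **For Theorem 1, take $d=2$.** The only other choice we use is $d=k$, for Theorem 2.

Let $r=(r_1,\dots,r_d)$ be a list of $k$-bit strings, let $s$ be a $k$-bit string, and let $f:\{0,1\}^k\to\{-1,1\}$ be any function. The source $P_{r,s,f}$ produces:

- with probability $1/(2d)$, the item $(r,1)$ with label $1$;
- with probability $1/(2d)$, the item $(s,2)$ with label $-1$;
- with probability $1-1/d$, the item $(xb,3)$ with label $(-1)^b f(x)$, where $x\in\{0,1\}^k$ and $b\in\{0,1\}$ are uniform and independent.

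Strings shorter than $n$ bits are extended with zeros. Each item determines its label, so the source is realizable. The learning problem, taken over all $k$, is
$$\mathcal P_d=\{\,P_{r,s,f_t}\ :\ t=r_j\oplus s\ \text{ for some } j\in\{1,\dots,d\}\,\}.$$

### 3.2 The idea

Let $r=(t\oplus s_1,\ t\oplus s_2)$, where $s_1$ and $s_2$ are random masks, and consider a positive test item of type 3. Its positive score does not depend on the mask held by the negative class, so that score acts as a fixed threshold. A successful learner usually keeps the negative score below the threshold with $s_1$, and also with $s_2$.

Now supply a fresh mask $s_0$. Since $A_-$ never sees $r$, the three masks play symmetric roles in the negative score. So $s_0$ gives the strictly largest score at most a third of the time, and the prediction remains correct with probability nearly $2/3$ or more. Negative test items behave in the same way. Yet $r$ and $s_0$ together say nothing about $t$, so no efficient method can do noticeably better than $1/2$.

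## 4 A Discriminative Algorithm Succeeds

**Theorem 4.** *The problem $\mathcal P_d$ has an efficient PAB learner.*

*Proof.* This is the usual Occam argument [1]. Draw $m=\lceil(2d+1/\epsilon)\ln((d+2)/\delta)\rceil$ examples, and read $r$ and $s$ from examples of types 1 and 2. Each of the $d$ keys $r_j\oplus s$ defines a classifier by the labeling rules of Section 3.1, and one of these has error zero. Output any of them that agrees with the sample.

The algorithm fails only if type 1 or type 2 is missing from the sample, or if a candidate of error more than $\epsilon$ agrees with the sample. This has probability at most $2\exp(-m/(2d))+d\exp(-\epsilon m)\le\delta$. ∎

## 5 Every Efficient Generative Algorithm Fails

Fix a $\mathrm{poly}(n)$-time generative learner $(A_+,A_-)$ that uses $m=\mathrm{poly}(n)$ examples. Let $\eta=\eta(n)$ be its largest expected error on a source of $\mathcal P_d$ with parameter $n$.

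**Theorem 5.** *For $d=2$, we have $\eta\ge 1/24-o(1)$.*

An efficient generative PAB learner run with $\epsilon=\delta=1/100$ would have $\eta\le1/50$. Theorems 4 and 5 therefore imply Theorem 1.

We run the learner several times, changing only the mask. Let $\omega$ consist of the following independent choices:

- a uniform key $t\in\{0,1\}^k$;
- the types of $m$ training examples, with a pair $(x,b)$ for each example of type 3, drawn as in Section 3.1;
- one more uniform pair $(x^*,b^*)$;
- the coins of $A_+$ and $A_-$.

The test item is $z=(x^*b^*,3)$, and its label is $y=(-1)^{b^*}f_t(x^*)$. Independently of $\omega$, choose independent uniform masks $s_0,s_1,\dots,s_d\in\{0,1\}^k$, and set
$$r=(t\oplus s_1,\dots,t\oplus s_d).$$
For $0\le j\le d$, *run $j$* trains the learner with the choices in $\omega$. It uses $r$ in the type-1 examples, $s_j$ in the type-2 examples, and $f_t$ to label the type-3 examples. Let $E_j$ be the event that the resulting classifier errs on $(z,y)$.

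Type-2 examples are blank in $S_+$, so the number $\theta=y\,h_+(z)$ is the same in all runs. Type-1 examples are blank in $S_-$, so the value $v_j$ of $y\,h_-(z)$ in run $j$ equals $V(\omega,s_j)$, for one function $V$ that does not depend on $j$. Together with (1), this shows that
$$E_j=\{v_j\ge\theta\},\qquad\text{and}\qquad v_0,\dots,v_d\ \text{ are i.i.d. given }\omega. \tag{2}$$

### 5.1 Runs with a matching mask

**Lemma 1.** *For $1\le j\le d$, we have $\Pr[E_j]\le \eta/(1-1/d)$.*

*Proof.* Condition on $t$ and all the masks. Run $j$ trains on $m$ independent examples from $P_{r,s_j,f_t}$, which belongs to $\mathcal P_d$ because $t=r_j\oplus s_j$. The test example is an independent draw from this source, conditioned on having type 3. That condition has probability $1-1/d$. ∎

### 5.2 The run with a fresh mask

**Lemma 2.** $\Pr[E_0]\ge 1/2-o(1)$.

*Proof.* Define a polynomial-time algorithm $B$ with an oracle $f$ as follows. It picks $r$ and $s$ uniformly and independently, and trains the learner on $m$ examples from $P_{r,s,f}$. It then draws a further type-3 example, using a uniform pair $(x^*,b^*)$, and accepts if the classifier errs on it.

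In run 0, the pair $(r,s_0)$ is uniform for every value of $\omega$. Hence $B^{f_t}$, with $t$ uniform, simulates run 0 exactly and accepts with probability $\Pr[E_0]$.

Suppose instead that the oracle is a random function $F$. With probability at least $1-m2^{-k}$, the string $x^*$ differs from every string queried for the training sample. In that case $F(x^*)$, and hence the test label, is a fair coin independent of the prediction. So $B^F$ accepts with probability at least $(1-m2^{-k})/2$. Definition 1 now gives the lemma. ∎

### 5.3 Proof of Theorem 5

If $E_0$ occurs and neither $E_1$ nor $E_2$ does, then $v_0\ge\theta>\max(v_1,v_2)$. At most one of $v_0,v_1,v_2$ can exceed both of the others, and by (2) each is equally likely to do so. Lemmas 1 and 2 therefore give
$$\frac12-o(1)\ \le\ \Pr[E_0]\ \le\ \Pr[E_1]+\Pr[E_2]+\frac13\ \le\ 4\eta+\frac13 .$$
Thus $\eta\ge1/24-o(1)$. This proves Theorem 5, and with it Theorem 1. ∎

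## 6 Proofs of the extensions

### 6.1 Proof of Theorem 2

Take $d=k$. Theorem 4, statement (2) and both lemmas apply as written. We replace Section 5.3 by the quantile argument from the textbook proof of the Glivenko–Cantelli theorem.

Condition on $\omega$. Let $G(u)=\Pr[v_0\ge u\mid\omega]$, and let $\widehat G(u)$ be the fraction of $j\in\{1,\dots,d\}$ with $v_j\ge u$. Put $q=\lceil d^{1/4}\rceil$. For $1\le i\le q$, let $u_i$ be the largest $u$ with $G(u)\ge i/q$. It exists because $v_0$ takes finitely many values. For every real $u$,
$$G(u)-\widehat G(u)\ \le\ \frac1q+\sum_{i=1}^q\bigl|G(u_i)-\widehat G(u_i)\bigr|. \tag{3}$$
This is immediate if $G(u)<1/q$. Otherwise take $i=\lfloor qG(u)\rfloor$. Then $G(u)\le G(u_i)+1/q$, and $\widehat G(u)\ge\widehat G(u_i)$ because $u\le u_i$.

By (2), each $\widehat G(u_i)$ has conditional mean $G(u_i)$ and conditional variance at most $1/(4d)$. So the right side of (3) has expectation at most $1/q+q/(2\sqrt d)\le 2d^{-1/4}$.

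The threshold $\theta$ depends only on $\omega,s_1,\dots,s_d$, so it is independent of $v_0$ given $\omega$. Setting $u=\theta$ in (3) and averaging over all the choices gives
$$\Pr[E_0]-\frac1d\sum_{j=1}^d\Pr[E_j]\ =\ \mathbf E\bigl[G(\theta)-\widehat G(\theta)\bigr]\ \le\ 2d^{-1/4}.$$
Since $d=k\to\infty$, Lemmas 1 and 2 yield $\eta\ge1/2-o(1)$. ∎

### 6.2 Proof of Theorem 3

Take $d=2$. Let keys and masks have $2^k$ bits, and let $f_t:\{0,1\}^k\to\{-1,1\}$ be the function with truth table $t$. Omit the extension by zeros, and collect the sources for all $k$ into one problem. The sample size in Section 4 does not depend on $k$.

For uniform $t$, the function $f_t$ is now truly random, so Lemma 2 needs no bound on running time. The rest of Section 5 is unchanged. For any fixed $m$, it gives $\eta\ge1/24-o(1)$ as $k\to\infty$. This rules out a generative learner with $\epsilon=\delta=1/100$. ∎
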